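# A SHORT PROOF OF BLOCK-WISE IDENTIFIABILITY FOR INTERMITTENT TEMPORAL LATENT PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovering latent factors from a time series is harder when an unknown subset of them is switched off at each step. The main theorem of Y. Li et al. (2025) states that, under a sparsity constraint, the active and missing factors of such a process are block-wise identifiable. Existing arguments pass through the mixed Hessian of the log transition density and a span condition on it. We give a three-step proof based on injectivity of the mixing function and a comparison of dimensions. It uses no density and no second derivative, needs only one of the four original assumptions, and gives a global invertible map between the active blocks. We also settle the clause about the missing block. The map between the two models can always be chosen to identify this block. Every such map does so when one factor is missing, but this can fail when two or more are missing.

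## 1 INTRODUCTION

A representation learned from sequential data can be interpreted only as far as the data determine it. Nonlinear mixtures are unidentifiable in general (Hyvärinen & Pajunen, 1999), so guarantees draw on auxiliary variables, temporal dependence or sparse mechanisms (Khemakhem et al., 2020; Yao et al., 2022; Lachapelle et al., 2026). Y. Li et al. (2025) extend this line to *intermittent* processes, whose factors may drop out of both the dynamics and the observations. Their main result, Theorem 1, says that a model which fits the data with no more active factors than the truth recovers the division into active and missing factors.

The known arguments work with the transitions. Y. Li et al. (2025) change variables in the transition density, differentiate twice, and apply span conditions to both models. They then extract a permutation from the Leibniz formula, following Lachapelle et al. (2023). X. Li et al. (2026, Corollary 3.3) obtain the corresponding zero Jacobian block and permutation with a span condition on the true model alone, still through the mixed Hessian. Their Theorem 3.1 works with the mixing function instead. It requires a rank condition and two embeddings, and gives the zero block at a single point.

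In this work, we show that the transitions are not needed. Moving an estimated missing factor leaves the observation unchanged, so it leaves the true active factors unchanged. The estimated missing directions therefore lie among the true missing directions. Sparsity says that there are at least as many of the former, so the two spaces coincide.

The ingredients have precedents. Xu et al. (2024) use the principle that a lossless code cannot be sparser than the truth, for linear and piecewise linear mixing. Gao & Sick (2026, Section 3.3) vary hidden coordinates and invoke injectivity to force a zero block, for an affine map and known masks. Inverting a block-triangular Jacobian is standard; see, for example, Acartürk et al. (2026). Our contribution is that these elementary ideas suffice for unknown supports and a nonlinear change of coordinates.

The clause about the missing block needs care. If it is read as a property of *every* map between the two models, it is false, and we give a counterexample. We prove it for a suitably chosen map in all cases, and for every map when a single factor is missing.

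## 2 PROBLEM SETTING

We use the model of Y. Li et al. (2025), which we call the source paper. Latent states $z_t\in\mathbb R^N$ generate observations $x_t\in\mathbb R^K$ by

$$x_t=g_t(z_t),\qquad z_t^n=f_{t,n}\big(\mathrm{Pa}(z_t^n),\epsilon_t^n\big),\qquad n\in[N]. \tag{1}$$

The parents are coordinates of $z_{t-1}$, and the functions $f_{t,n}$ are continuous. The noises are standard normal, independent of one another and of the initial state. We allow the functions to depend on $t$ because the active set may change.

An index $u$ is *missing* at time $t$ if $z_t^u$ has no parents, has no children, and does not affect $g_t$. Thus the corresponding Jacobian entries vanish identically. Eq. 3 of the source paper prints an existential quantifier, but this is the meaning stated in its text and used in its Appendices C.1 and D.1. The other indices are *active*, and each has a parent. They form the support $s_t$, of size $d_t$. The estimated model has the same form, and its objects carry hats.

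Fix $t$ and drop it from the notation where possible. Write $z=(a,m)$ and $\hat z=(\hat a,\hat m)$ for the active and missing blocks. Each missing coordinate is a continuous function of its own noise alone. Hence the sets of latent values, which are taken to be open, are products

$$\mathcal Z=\mathcal A\times\mathcal M,\qquad \hat{\mathcal Z}=\hat{\mathcal A}\times\hat{\mathcal M},$$

where $\mathcal M$ and $\hat{\mathcal M}$ are products of intervals. This includes the usual case $\mathcal Z=\hat{\mathcal Z}=\mathbb R^N$.

The source paper assumes that $g$ is injective. We use only the weaker property

$$g(a,m)=g(a',m')\ \Longrightarrow\ a=a'. \tag{2}$$

The weakening matters, since a function that ignores $m$ cannot be injective in $m$. One could instead keep $g$ fully injective and define missingness by the transitions alone. Section 3.3 covers that reading. We assume no injectivity of $\hat g$.

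**Definition 1 (Matching).** *A matching between the two models is a family of $C^1$ diffeomorphisms $h_t:\mathcal Z_t\to\hat{\mathcal Z}_t$ such that the process $\hat z_t=h_t(z_t)$ has the estimated latent law and*

$$g_t=\hat g_t\circ h_t. \tag{3}$$

This is the form in which the source paper uses observational equivalence. It posits the invertible map $h$ in its Section 2, uses the Jacobians of $h$ and $h^{-1}$, and starts its proof from these two properties (its Eqs. 13 and 14).

**Definition 2 (Block-wise Identifiability).** *The map $h$ identifies a block $z^B$ if some block of $h(z)$ is an invertible function of $z^B$ alone.*

## 3 IDENTIFIABILITY THEORY

Write $y$ for the previous state and $q(z\mid y)=\log p(z\mid y)$. Let $H(z,y)$ be the matrix with entries $\partial^2q/\partial z^i\partial y^j$. The original theorem makes four assumptions.

- *i (Smoothness and positivity):* The latent density is positive and $C^2$.
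- *ii (Path connectedness):* $\mathcal Z$ is path connected.
- *iii (Sufficient variability):* In each model, the mixed Hessians span the space of matrices supported on the transition graph.
- *iv (Support sparsity):* $s_t\ne\emptyset$ and $\hat d_t\le d_t$.

It concludes that a permutation carries $s_t$ to $\hat s_t$ and $s_t^c$ to $\hat s_t^c$, and describes this as identifiability of both blocks. Its proof ends with the identity $\partial a/\partial\hat m=0$ (its Eq. 22).

Theorem 1 below gives the permutation, this identity, and the active block. Theorem 2 treats the missing block.

### 3.1 BLOCK-WISE IDENTIFIABILITY

**Theorem 1.** *Let $h$ be a matching, let $g$ satisfy Eq. 2, and assume iv. Then there is a permutation $\sigma$ of $[N]$ with*

$$\hat s_t=\sigma(s_t)\qquad\text{and}\qquad \hat s_t^c=\sigma(s_t^c).$$

*Moreover, $\hat a=\alpha(a)$ on all of $\mathcal Z$ for a diffeomorphism $\alpha:\mathcal A\to\hat{\mathcal A}$. In particular, $h$ identifies the active block, and both $\partial a/\partial\hat m$ and $\partial\hat a/\partial m$ vanish everywhere.*

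**Proof.**

*Step 1: $a$ is a function of $\hat a$.* By Eq. 3,

$$g\big(h^{-1}(\hat a,\hat m)\big)=\hat g(\hat a,\hat m),$$

and the right side does not depend on $\hat m$. By Eq. 2, neither does the active block of $h^{-1}(\hat a,\hat m)$. Call this block $\varphi(\hat a)$.

*Step 2: the dimensions agree.* Let

$$E=\{0\}\times\mathbb R^{N-d},\qquad \hat E=\{0\}\times\mathbb R^{N-\hat d}$$

be the spaces of missing directions. By Step 1, at every point the invertible matrix $J_{h^{-1}}$ maps $\hat E$ into $E$. Hence $N-\hat d\le N-d$, and iv gives $\hat d=d$. Take any permutation $\sigma$ that sends $s_t$ onto $\hat s_t$. It also sends $s_t^c$ onto $\hat s_t^c$.

*Step 3: $\hat a$ is an invertible function of $a$.* Since the dimensions agree, $J_{h^{-1}}$ maps $\hat E$ onto $E$. Its inverse $J_h$ therefore maps $E$ onto $\hat E$, so $\partial\hat a/\partial m=0$. As $\mathcal M$ is a product of intervals, the active block of $h(a,m)$ is a function $\alpha(a)$. Taking active blocks in $h^{-1}\circ h=\mathrm{id}$ and $h\circ h^{-1}=\mathrm{id}$ shows that $\alpha$ and $\varphi$ are mutual inverses. Both are $C^1$, being blocks of $h$ and $h^{-1}$. ∎

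**Remarks.** The proof does not use assumptions i–iii and never differentiates $g$. In particular, it does not matter over which points the span in iii is taken, which the source paper leaves unspecified. The number of time lags and the stationarity of the supports also play no role.

Step 2 proves $\hat d_t\ge d_t$ before using iv. The single constraint $\sum_t\hat d_t\le\sum_t d_t$ therefore gives the conclusion at all times. Appendix A.3 shows that differentiability of $h$ can be dropped too.

### 3.2 IDENTIFIABILITY OF THE MISSING BLOCK

By Theorem 1, every matching has the form

$$h(a,m)=\big(\alpha(a),\,b(a,m)\big), \tag{4}$$

and each $b(a,\cdot)$ is a bijection from $\mathcal M$ to $\hat{\mathcal M}$. So the two missing blocks determine each other once the active block is known. Definition 2 asks in addition that $b$ not depend on $a$. The original proof does not address this point.

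**Theorem 2.** *Assume the hypotheses of Theorem 1, together with i and ii.*

- *(a) There is a coordinate-wise diffeomorphism $\beta:\mathcal M\to\hat{\mathcal M}$ such that replacing $h_t$ by $(a,m)\mapsto(\alpha(a),\beta(m))$ gives a matching of the same two models. This matching identifies both blocks.*
- *(b) If $N-d_t=1$, then $h_t$ itself identifies both blocks.*
- *(c) For every $r\ge2$, there are models with $r$ missing factors that satisfy i–iv, and a matching between them that does not identify the missing block.*

**Proof sketch.** The missing block is independent noise that the mixing function ignores, so we may match it quantile by quantile. This gives (a). In one dimension there are only two monotone maps between the two laws, and connectedness prevents switching between them. This gives (b). For (c), rotate two Gaussian missing coordinates by an angle that depends on $a$. Appendix A.1 contains the full proof.

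**Remarks.** Theorems 1 and 2(a) give the entire original statement when $h$ is read as a map whose existence is asserted. When $h$ is fixed in advance, every assertion still holds except the one refuted by (c). State-dependent rotations are a classical source of non-identifiability (Hyvärinen & Pajunen, 1999), and Ghosh et al. (2022) use them in a similar way against a different claim.

### 3.3 MISSINGNESS IN THE TRANSITIONS ONLY

Suppose now that a missing factor has no parents or children but may affect the observation, so that $g$ can be fully injective. Only Step 1 has to change.

**Proposition 1.** *Let $C^1$ diffeomorphisms $h_{t-1},h_t$ carry the law of $(z_{t-1},z_t)$ to that of $(\hat z_{t-1},\hat z_t)$. Suppose that $z_{t-1}$ has a positive density and that both transition densities are positive and $C^2$. Assume iv, and assume iii for the true model, with the span taken over $y$ at each fixed $z$. Then the conclusions of Theorem 1 hold, with no condition on $g$ or $\hat g$.*

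**Proof sketch.** The likelihood ratio $p(z\mid y)/p(z\mid y_0)$ takes the place of $g$. It is the same in both models and does not depend on $\hat m$. By iii, any direction in which all these ratios are stationary is a true missing direction. Appendix A.2 gives the details.

**Remarks.** Under these hypotheses, the zero block and the permutation are essentially Corollary 3.3 of X. Li et al. (2026). Cancelling the Jacobian determinant between two conditioning values is a standard device (Khemakhem et al., 2020), and Z. Li et al. (2023) use it to obtain a zero block across domains. We include the proposition so that both readings of the model are proved here.

## 4 CONCLUSION

The support and the active block of an intermittent process are identified by injectivity on the support and a count of dimensions. Variability of the transitions is not needed unless the missing factors are allowed to affect the observations. The missing block is identified by a suitable matching, and by every matching when it has one coordinate. Our results concern blocks only. We do not prove the separate component-wise theorem of the source paper, and Appendix A.4 records an obstruction to it.

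## A REMAINING PROOFS AND EXTENSIONS

The proof of Theorem 1 uses nothing from this appendix.

### A.1 PROOF OF THEOREM 2

A missing coordinate is a function of a noise that enters no other variable. It is therefore independent of all the other latent coordinates, at all times, taken together. This holds in both models.

By i, the density of $z$ is continuous and positive. By change of variables, so is the density of $\hat z=h(z)$. By independence, the density of a missing coordinate is proportional to a section of the joint density, so it too is continuous and positive on its interval. Its distribution function, written $F_u$ or $\hat F_v$, is thus a $C^1$ diffeomorphism from that interval onto $(0,1)$.

**(a)** Define

$$\beta(m)^{\sigma(u)}=\hat F_{\sigma(u)}^{-1}\big(F_u(m^u)\big),\qquad u\in s_t^c.$$

Then $\beta$ is a diffeomorphism from $\mathcal M$ to $\hat{\mathcal M}$, and $\beta(m)$ has the law of $\hat m$. Eq. 3 remains true after the replacement, because $\hat g$ ignores its missing block.

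It remains to check the law of the process. Let $\hat W=(\hat a,(\hat z_\tau)_{\tau\ne t})$. By Theorem 1, $\hat W$ is a function of $(a,(z_\tau)_{\tau\ne t})$, so it is independent of $\beta(m)$. It is also independent of $\hat m$, by the structure of the estimated model. Hence $(\hat W,\beta(m))$ and $(\hat W,\hat m)$ have the same law.

**(b)** Here $m$ and $\hat m$ are scalars, with distribution functions $F$ and $\hat F$. By Eq. 4,

$$\det J_h=\det J_\alpha\cdot\partial_m b.$$

So the continuous function $\partial_m b$ never vanishes, and by ii it has constant sign.

Both $m$ and $\hat m$ are independent of $a=\alpha^{-1}(\hat a)$. Hence, for almost every $a$, the strictly monotone map $b(a,\cdot)$ carries the law of $m$ to that of $\hat m$. According to the sign, this means

$$b(a,m)=\hat F^{-1}\big(F(m)\big)\qquad\text{or}\qquad b(a,m)=\hat F^{-1}\big(1-F(m)\big).$$

By continuity, the same formula holds for every $a$. Thus $\hat m$ is an invertible function of $m$ alone.

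**(c)** Let $N=K=r+1$, with a standard normal initial state. Let both models be

$$a_t=\tanh(a_{t-1})+\epsilon_t^1,\qquad m_t=(\epsilon_t^2,\dots,\epsilon_t^N),\qquad g(a,m)=(a+a^3,0,\dots,0).$$

Eq. 2 holds. The latent density is a Gaussian convolution on $\mathbb R^N$, which gives i and ii. The mixed Hessian has a single nonzero entry,

$$H^{11}(z,y)=1-\tanh^2(y^1)>0.$$

Its value at any one point already spans the required space, so iii holds however the span is read. Finally, $\hat d_t=d_t=1$ gives iv.

Let $R(a)$ rotate the first two coordinates of $\mathbb R^r$ by the angle $a$, and set

$$h(a,m)=(a,R(a)m)$$

at all times. This is a smooth diffeomorphism with $g\circ h=g$. Given the whole active trajectory, the vectors $R(a_t)m_t$ are independent standard normals. So $h$ preserves the law of the process and is a matching.

Each of the first three coordinates of $h(a,m)$ depends on $a$, and the remaining coordinates do not determine $m$. Hence no block of $h(z)$ is an invertible function of $m$ alone. ∎

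The example also applies to the reading in Section 3.3. Take $g=\mathrm{id}$ and $\hat g=h^{-1}$. Both are then fully injective, and $h$ is the only matching.

### A.2 PROOF OF PROPOSITION 1

Put $z=h_t^{-1}(\hat z)$ and $\hat y=h_{t-1}(y)$. Change of variables and the independence of the estimated missing block give

$$p(z\mid y)\,\big|\det J_{h_t^{-1}}(\hat z)\big|=\hat p(\hat a\mid\hat y)\,\hat p(\hat m).$$

This holds almost everywhere, and hence everywhere by continuity. Divide it by the same identity at a fixed $y_0$ and take logarithms:

$$q(z\mid y)-q(z\mid y_0)=\log\hat p(\hat a\mid\hat y)-\log\hat p(\hat a\mid\hat y_0).$$

The right side does not depend on $\hat m$. Fix $\hat z$ and $v\in\hat s_t^c$, and let $w=\partial h_t^{-1}(\hat z)/\partial\hat z^v$. Differentiating in $\hat z^v$ and then in $y$ gives

$$w^\top H(z,y)=0\qquad\text{for every }y.$$

Each active index $i$ has a parent $j$. By iii, the matrix $e_ie_j^\top$ is a linear combination of the matrices $H(z,y)$, so $w^i=0$.

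Thus $\partial a/\partial\hat m=0$ everywhere. Since $\hat{\mathcal M}$ is a product of intervals, $a$ is a function of $\hat a$. This is the conclusion of Step 1. Steps 2 and 3 do not involve the mixing functions and apply unchanged. ∎

### A.3 EXTENSION TO CONTINUOUS MATCHINGS

Theorem 1 remains true when $h$ is only a homeomorphism, with $\alpha$ a homeomorphism. We use invariance of domain (Brouwer, 1912) in the following form: if a nonempty open subset of $\mathbb R^k$ maps continuously and injectively into $\mathbb R^\ell$ with $k\ge\ell$, then $k=\ell$ and the image is open.

Step 1 is unchanged. It shows that $h^{-1}(\hat a,\cdot)$ is a continuous injection of $\hat{\mathcal M}$ into the slice $\{\varphi(\hat a)\}\times\mathcal M$. By iv and invariance of domain, $\hat d=d$ and the image is open in that slice.

For fixed $a$, the images with $\varphi(\hat a)=a$ partition the connected set $\{a\}\times\mathcal M$ into nonempty open sets. There is therefore exactly one such $\hat a$, and $\varphi$ is a bijection. It and its inverse $\alpha$ are continuous, being blocks of $h^{-1}$ and $h$. ∎

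### A.4 AN OBSTRUCTION TO COMPONENT-WISE IDENTIFIABILITY

When the span in iii ranges over all previous states, adding conditional independence does not force $\alpha$ to act coordinate by coordinate. The reason is the familiar rotation invariance of Gaussian noise.

Take $N=K=3$, $g(a,m)=(a,0)$, $m_t=\epsilon_t^3$, and

$$a_t=\mu(a_{t-1})+(\epsilon_t^1,\epsilon_t^2),\qquad \mu(y_1,y_2)=\Big(y_1+\tfrac12y_2^2,\ \tfrac12y_1^2+\tfrac13y_2^3\Big).$$

The active part of the mixed Hessian is $J_\mu(y)$. Its entries $1,y_2,y_1,y_2^2$ are linearly independent functions, so its values span $\mathbb R^{2\times2}$.

Let $Q$ be the rotation by $\pi/4$. Set $h(a,m)=(Qa,m)$ and $\hat g=g\circ h^{-1}$. The estimated process again has independent standard normal noises, and its Hessians $QJ_\mu Q^\top$ again span $\mathbb R^{2\times2}$. Assumptions i–iv and conditional independence therefore hold for both models, yet each coordinate of $\hat a$ depends on both coordinates of $a$.
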